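# Learning Trees from Strings: A Short Proof of Clark's Strong Learning Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark showed that the canonical grammar of a substitutable language with finitely many primes can be identified in the limit, up to isomorphism, from positive examples. We give a short, self-contained proof, for the same algorithm and the same languages. It rests on one refinement lemma: a sequence of primes whose product lies in a congruence class can be cut into segments, one for each factor of that class. Unique factorisation and the description of the productions both follow by counting segments. We also correct the characteristic set of the original argument, keeping its polynomial bounds.

## 1 Introduction

We give a short proof of the main theorem of Clark (2013). That theorem concerns a polynomial time learner which sees only strings, and yet converges to a grammar with the right parse trees. The nonterminals of this grammar are the *primes* of the language, the congruence classes that are not products of two classes. The difficulty is algebraic. One must show that each class factors uniquely into primes, and that the productions can be read off from these factorisations.

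### 1.1 Earlier proofs

Clark obtains these facts from a chain of eight lemmas, his Lemmas 10–17.[^1] He isolates the first factor of a product, proves that it can be cancelled from inclusions between sets of strings, establishes uniqueness by comparing the lengths of shortest strings, and treats productions by a further induction.

The closest later work is Kuriyama (2026), who develops the theory for congruences refined by a finite monoid. He too isolates a first factor and then cancels it (his Section 7). His hypotheses there make every prime prefix-free, which is not true of all Clark's languages (Section 8.1). Other canonical forms are studied by Clark (2015) and by Coste and Nicolas (2019).

[^1]: Statement numbers, and our remarks on particular statements, refer to the manuscript version of Clark (2013).

### 1.2 The present proof

We locate all the factors at once, by a single left-to-right scan of one suitably chosen string (Lemma 2). This removes the cancellation of sets, the comparison of shortest strings and the separate induction for productions.

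Several ingredients are borrowed. Building a string one prime at a time so as to avoid a given class is Clark's idea, from his Lemmas 10 and 13; we combine it with the usual greedy test for a subsequence. Lemma 1 is due to Clark and Eyraud (2007), and the induction in Lemma 5 is Clark's. We prove both, so that convergence depends on no outside result.

Sections 2–4 fix the definitions and treat weak learning. Section 5 contains the algebra, Section 6 states the algorithm, and Section 7 proves the theorem. Section 8 gives two examples, one of which shows that the original characteristic set is too small. The appendix bounds the size of the corrected set, and is not needed for the main theorem.

## 2 Notation

Let $\Sigma$ be a finite ordered alphabet and $\lambda$ the empty string. Strings are ordered by length and then lexicographically, and "least" refers to this order. $\mathrm{Sub}(D)$ is the set of nonempty substrings of strings in $D$.

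A *context* of $u$ in a language $L$ is a pair $(l,r)$ with $lur\in L$. Strings with the same contexts are *congruent*, written $u\equiv v$. The language is *substitutable* if any two nonempty strings with a common context are congruent.

Throughout, $L\subseteq\Sigma^+$ is nonempty and substitutable. A *class* is an equivalence class $[u]$ of $\equiv$ on $\mathrm{Sub}(L)$. The context $(\lambda,\lambda)$ shows that $L$ is itself a class. We use two elementary facts.

* **Congruence.** A product of classes that meets a class $X$ is contained in $X$. This holds because $\equiv$ respects concatenation.
* **Cancellation.** If $lur$ and $l'vr'$ lie in one class, with $l\equiv l'$, $r\equiv r'$ and $u,v$ nonempty, then $u\equiv v$. Indeed $lur\equiv lvr$, so a context of $lur$ extends to a common context of $u$ and $v$.

### 2.1 Context free grammars

Our grammars have no empty right hand sides. Except for $\hat G(D)$ in Section 4, they have a single start symbol $S$. We write $\mathcal L(G)$ for the language of $G$. Two grammars are *isomorphic* if they differ only in the names of their nonterminals. A grammar is *trim* if each nonterminal occurs in the derivation of some string of its language.

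In a trim grammar, let $w(\beta)$ be the least terminal string derivable from a sequence of symbols $\beta$. Then $w(B_1\dots B_n)=w(B_1)\cdots w(B_n)$, and each nonterminal $N$ has a production $N\to\beta$ with $w(N)=w(\beta)$. Fix terminal strings $l_N,r_N$ with $S\Rightarrow^* l_NNr_N$ and $l_Nr_N$ least, and put

$$\chi(G)=\{\,l_N\,w(\beta)\,r_N \mid N\to\beta \text{ is a production of } G\,\}.$$

## 3 Learning model

A *presentation* of $L$ is an infinite sequence $w_1,w_2,\dots$ whose set of terms is $L$. After each term the learner outputs a grammar. It SGOLD-*learns* $G$ if, on every presentation of $\mathcal L(G)$, its output is eventually constant and isomorphic to $G$. It SGOLD-learns a family of grammars if it does so for each member. This is Clark's strong form of the model of Gold (1967).

## 4 Weak learning of substitutable languages

We use the learner of Clark and Eyraud (2007), in the form given by Yoshinaka (2008). For a finite set $D$, the grammar $\hat G(D)$ has a nonterminal $[[u]]$ for each $u\in\mathrm{Sub}(D)$, and those with $u\in D$ are start symbols. Its productions are:

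* $[[a]]\to a$, for letters $a\in \mathrm{Sub}(D)$;
* $[[uv]]\to[[u]][[v]]$, for $u,v,uv\in\mathrm{Sub}(D)$;
* $[[u]]\to[[v]]$, when $u$ and $v$ have a common context in $D$.

**Lemma 1.** *If $G$ is a trim grammar for $L$ and $D$ is finite with $\chi(G)\subseteq D\subseteq L$, then $\hat G(D)$ generates $L$.*

*Proof.* Erase the brackets in a derivation of $\hat G(D)$. It then starts in $D$, and each step either changes nothing or replaces a substring by a congruent one. So it ends in $L$.

Conversely, let $N\to\beta=B_1\dots B_n$ be a production of $G$. The strings $w(N)$ and $w(\beta)$ share the context $(l_N,r_N)$ in $D$, so

$$[[w(N)]]\Rightarrow[[w(\beta)]]\Rightarrow^*[[w(B_1)]]\dots[[w(B_n)]].$$

Since $w(S)\in D$, every derivation of $G$ can be copied in $\hat G(D)$. □

## 5 The syntactic structure of substitutable languages

**Definition 1.** A class is *prime* if it is not equal to a product $YZ$ of two classes. The family $\mathcal L_{sc}$ consists of the nonempty substitutable languages $L\subseteq\Sigma^+$ with finitely many primes.[^2]

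In particular, the class of a letter is prime.

[^2]: Clark forms classes in $\Sigma^*$ and sets aside the class of $\lambda$. The conventions agree unless some nonempty strings are congruent to $\lambda$. We treat such strings as an ordinary class $E$, as his algorithm does. This is necessary: otherwise the canonical grammar of $a^*ba^*$ could not produce the letter $a$. The family $\mathcal L_{sc}$ is unchanged, because the primality of other classes is unaffected: $X=EZ$ or $X=ZE$ would force $Z=X$, which is impossible for a shortest string of $X$.

**Definition 2.** A nonempty sequence of primes *spells* the class $X$ if its product is contained in $X$. It is a *prime decomposition* of $X$ if its product equals $X$. A spelling is *reduced* if no segment of length at least two, including the whole sequence, spells a prime.

Segments are contiguous and nonempty. By congruence, each segment of a spelling of $X$ spells some class, and replacing it by another spelling of that class again gives a spelling of $X$.

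**Lemma 2 (Refinement).** *If the class $X$ equals a product $P_1\cdots P_k$ of classes, then every spelling $\beta$ of $X$ can be cut as $\beta_1\dots\beta_k$, where $\beta_j$ spells $P_j$.*

*Proof.* Let $Y_j$ be the class containing $P_1\cdots P_j$. Scan a string from left to right, placing at most $k-1$ marks. The first goes at the end of the shortest prefix in $Y_1$, the second at the end of the shortest longer prefix in $Y_2$, and so on. Every string of $X$ has the form $p_1\cdots p_k$ with $p_j\in P_j$, and by induction its $j$th mark comes no later than the end of $p_j$. So it receives all $k-1$ marks, none of them at its end.

Write $\beta=B_1\dots B_n$. We choose $b_1\in B_1,\dots,b_n\in B_n$ in turn, so that in $b_1\cdots b_n$ no mark falls strictly inside any $b_i$. Suppose $l=b_1\cdots b_{i-1}$ has been chosen and carries $j-1$ marks. If no choice of $b_i$ works, then $j<k$ and every string of $B_i$ is of the form $uv$, with $u,v$ nonempty and $lu\in Y_j$. Cancelling $l$, all these $u$ lie in one class $U$. Cancelling the $u$, all the $v$ lie in one class $V$. Thus $B_i\subseteq UV$, and so $B_i=UV$ by congruence. This is impossible, as $B_i$ is prime.

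The marks of $b_1\cdots b_n\in X$ therefore cut $\beta$ into $k$ segments such that $\beta_1\dots\beta_j$ spells $Y_j$ for every $j\le k$. So $\beta_1$ spells $P_1$, and for $j>1$ cancelling $Y_{j-1}$ shows that $\beta_j$ spells $P_j$. □

**Lemma 3.** *Every class $X$ has exactly one prime decomposition $\alpha(X)$. It is both the unique shortest spelling and the unique reduced spelling of $X$.*

*Proof.* If $X$ is not prime, it is the product of two classes whose shortest strings are shorter than those of $X$. So a decomposition $\alpha$ exists, by induction.

Lemma 2 cuts any spelling $\beta\ne\alpha$ into spellings of the primes of $\alpha$. One of these has length at least two, since otherwise $\beta=\alpha$. Hence $\beta$ is longer than $\alpha$ and is not reduced. Thus $\alpha$ is the unique shortest spelling, which determines it. It is reduced, since otherwise we could shorten it by replacing a segment with a prime. □

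### 5.1 Productions

**Definition 3.** Let $N$ be a prime and $\beta$ a sequence of at least two primes. The production $N\to\beta$ is *correct* if $\beta$ spells $N$. It is *valid* if, in addition, no proper segment of $\beta$ of length at least two spells a prime.

**Lemma 4.** *A correct production $N\to M\gamma$, with $M$ a prime, is valid if and only if $\gamma=\alpha(Q)$ for some class $Q$ and no proper prefix of $M\gamma$ of length at least two spells a prime. For given $N$ and $M$ there is at most one such production.*

*Proof.* The proper segments of $M\gamma$ are its proper prefixes and the segments of $\gamma$. If $Q$ is the class spelled by $\gamma$, then $\gamma$ is reduced exactly when $\gamma=\alpha(Q)$, by Lemma 3. Finally, $MQ\subseteq N$ determines $Q$ by cancellation. □

### 5.2 Canonical grammars

**Definition 4.** For $L\in\mathcal L_{sc}$, the nonterminals of $G_*=G_*(L)$ are the primes and a new start symbol $S$. Its productions are $S\to\alpha(L)$, the valid productions, and $[a]\to a$ for each letter $a\in\mathrm{Sub}(L)$. We put $\mathcal G_{sc}=\{G_*(L)\mid L\in\mathcal L_{sc}\}$.

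This grammar is finite by Lemma 4.

**Lemma 5.** *In $G_*$, each prime $N$ generates exactly the set $N$. Moreover $G_*$ is a trim grammar for $L$.*

*Proof.* Valid productions are correct, so $N$ generates only strings of $N$. Conversely, $N$ derives each of its spellings $\beta$, by induction on length. This is immediate if $\beta=N$ or $N\to\beta$ is valid. Otherwise $\beta=\gamma\delta\gamma'$, where $\delta$ is a proper segment of length at least two that spells a prime $M$. The induction hypothesis then gives $N\Rightarrow^*\gamma M\gamma'$ and $M\Rightarrow^*\delta$.

Taking $\beta=[a_1]\dots[a_n]$ shows that $N$ generates each $a_1\cdots a_n\in N$, and so $S$ generates $L$. Finally, any prime occurs in a spelling of $L$: surround it with the classes of the letters of one of its contexts. By Lemma 2 and the previous paragraph, $\alpha(L)$ derives that spelling. So $G_*$ is trim. □

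## 6 An algorithm for strong learning

We now state Clark's algorithm $A_{\mathrm{SGOLD}}$, following Section 7 of his paper. Where he allows any shortest representative, we take the least. Let $D=\{w_1,\dots,w_n\}$ be the data seen so far.

1. Construct $\hat G(D)$.
2. Partition $\mathrm{Sub}(D)$ into *blocks*. Repeatedly take the least unassigned string $u$ and a context $(l,r)$ of $u$ in $D$, and form a block from all unassigned $v$ with $lvr\in\mathcal L(\hat G(D))$. The string $u$ is the *name* of this block.
3. Declare a block prime unless it is contained in a product of two blocks.
4. For each block $Q$, cut its name into as few pieces as possible, each lying in a prime block. Let $\hat\alpha(Q)$ be the resulting sequence of blocks. (Cutting into letters is always possible.)
5. For all prime blocks $N,M$ and every block $Q$, consider $N\to M\hat\alpha(Q)$. Represent a sequence of blocks by the concatenation of their names. Keep the production if its right hand side is represented by a string of $N$, and no proper prefix with at least two terms is represented by a string of a prime block.
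6. Add $N\to a$ for each letter $a$ in a block $N$. Add $S\to\hat\alpha(Q)$ for the block $Q$ containing $w_1$. Output this grammar, labelling each prime block by its name.

## 7 Analysis

### 7.1 Strong convergence

**Theorem 1 (Clark).** *$A_{\mathrm{SGOLD}}$ SGOLD-learns $\mathcal G_{sc}$.*

Fix $L\in\mathcal L_{sc}$. A *witness set* for a prime $N$ is a finite set $W_N\subseteq N$ contained in no product of two classes. To obtain one, take $w(N)$ and, for each cut $w(N)=uv$ into nonempty strings, one element of $N\setminus[u][v]$. Such an element exists because $[u][v]\subseteq N$ and $N$ is prime. Any product of two classes that contains $w(N)$ is one of these sets $[u][v]$, so it misses a chosen element.

Given any choice of witness sets, define the finite set

$$K=\chi(G_*)\ \cup\bigcup_{N\text{ prime}} l_N\,W_N\,r_N\ \subseteq\ L .$$

*Proof of Theorem 1.* On every presentation of $L$ we eventually have $K\subseteq D\subseteq L$. We follow the algorithm on such a set $D$.

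*Steps 1 and 2.* By Lemmas 1 and 5, $\hat G(D)$ generates $L$. By substitutability, the blocks are therefore the nonempty sets $X\cap\mathrm{Sub}(D)$, where $X$ is a class. Each prime $N$ has a block, and its name is $w(N)$.

*Step 3.* If $X=YZ$, then each string in the block of $X$ splits into strings in the blocks of $Y$ and $Z$, so that block is rejected. If $X$ is prime, its block contains $W_X$ and is accepted. We may thus identify the prime blocks with the primes.

*Step 4.* Each way of cutting a string of a class $Q$ into prime pieces gives a spelling of $Q$. One of these is $\alpha(Q)$, because its product is all of $Q$. By Lemma 3, this is the sequence selected.

*Step 5.* A production that is kept is correct. The string representing its right hand side lies in $\mathrm{Sub}(D)$, as do its nonempty prefixes, so the prefix test is exact. The production is therefore valid, by Lemma 4. Conversely, a valid production has the form $N\to M\alpha(Q)$. The set $\chi(G_*)$ puts $w(M\alpha(Q))$ in $\mathrm{Sub}(D)$, and with it a string of $Q$. So this production is considered and kept.

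*Step 6.* Every letter of $\mathrm{Sub}(L)$ occurs in $\chi(G_*)$, and the class of $w_1$ is $L$. So exactly the remaining productions of $G_*$ are added.

The output is $G_*$ with each prime $N$ labelled $w(N)$, and this does not depend on $D$. □

### 7.2 Running time

If the strings of $D$ have total length $m$, then $\mathrm{Sub}(D)$ has at most $m^2$ elements and $\hat G(D)$ has size $O(m^4)$. Step 2 makes at most $m^4$ calls to a polynomial time context free parser. Steps 3 and 5 make polynomial time tests on triples of blocks. Step 4 is a shortest path computation on the positions of a string. So each update takes polynomial time, on any data.

### 7.3 Characteristic set

The proof of Theorem 1 shows that $K$ is *characteristic*: the output is correct as soon as the data contain it. The set $\chi(G_*)$ alone need not be (Section 8.2), but bounds of the kind claimed for it do hold for $K$.

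Let $g$ be the *size* of $G_*$, the number of nonterminals plus the total length of the right hand sides. Let $t$ be its *thickness*, the maximum of $|w(N)|$ over all nonterminals.

**Proposition 1.** *The witness sets can be chosen so that $K$ has at most $3g$ strings, each of length at most $3g^2t^3$.*

*Proof.* Each nonterminal is reached from $S$ by a chain of distinct productions. Expanding all the other symbols to their least strings gives $|l_Nr_N|\le gt$. Also $|w(\beta)|\le gt$ for every right hand side $\beta$. By Lemma 7 in the appendix, each prime has a witness set of at most two strings, each of length at most $2g^2t^3$. There are at most $g$ productions and at most $g$ primes. □

Separating cuts also figures in the characteristic samples of Kuriyama (2026), who obtains polynomial size on a subclass where his cut-separation radius vanishes.

## 8 Examples

### 8.1 Ambiguous language

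Let $L$ consist of the nonempty strings over $\{a,b\}$ with equally many $a$'s and $b$'s. The class of a string is determined by its excess of $a$'s over $b$'s, and the primes are $[a]$, $[b]$ and $L$. They are not prefix-free: $[a]$ contains both $a$ and $aab$.

The class $[aa]=[a][a]$ is also spelled by $L\,[a]\,[a]$. In Lemma 2, the choice $b_1=ab$ would put the mark inside $b_1$, so we choose $b_1=ba$. With $b_2=b_3=a$, the mark falls after $baa$. This cuts the spelling into $L\,[a]$ and $[a]$, each of which spells $[a]$.

### 8.2 Finite language

Order the letters alphabetically, use the digits $1,2,3$ as further terminals, and put

$$A=\{ab,de\},\qquad C=\{bc,fh\},\qquad N=Ac\cup aC=\{abc,dec,afh\},$$

$$L=1A1\ \cup\ 2C2\ \cup\ 3N3 .$$

Comparing the seven strings of $L$ shows that two distinct nonempty strings with a common context lie together in one of

$$L,\ A,\ C,\ N,\ 1A,\ A1,\ 2C,\ C2,\ 3N,\ N3,\ 3A,\ C3 .$$

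The members of each of these sets have the same contexts, so $L$ is substitutable. Its primes are $L,A,C,N$ and the classes of the terminals. In particular $N$ is prime, since $dec$ and $afh$ have no congruent nonempty proper prefixes.

The productions for $N$ are $N\to A[c]$ and $N\to[a]C$, and both have the least string $abc$. We find

$$\chi(G_*)=\{1ab1,\ 1de1,\ 2bc2,\ 2fh2,\ 3abc3\}.$$

On these data the block of $N$ is $\{abc\}\subseteq\{a\}C$, and Step 3 rejects it. So Lemma 7 of Clark's manuscript fails as stated, and $\chi(G_*)$ is not characteristic. The witness set $\{dec,afh\}$ supplies what is missing.

## 9 Discussion

The prime decomposition of a class has three descriptions: its product is the whole class, it is the shortest spelling, and it is the only reduced spelling. The first makes it visible in any one string of the class. The second lets the learner compute it. The third makes the tail of each valid production a prime decomposition. Lemma 2 shows that the three coincide, and after that the learner needs only enough data to recognise the congruence, the primes and one instance of each production.

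## Appendix

The two lemmas here are used only in Proposition 1. A string *avoids* a class $Y$ if none of its proper prefixes lies in $Y$.

**Lemma 6.** *For every prime $N$ and class $Y$, some string of $N$ of length at most $2g^2t^2$ avoids $Y$.*

*Proof.* Some string of $N$ avoids $Y$, since otherwise cancellation and congruence give $N=YZ$ for a class $Z$. Let $x$ be a shortest one. Its nonempty prefixes are pairwise incongruent. For if $x=pes$ with $p,e$ nonempty and $p\equiv pe$, then $ps$ is a shorter string of $N$ that avoids $Y$.

Fix a derivation tree of $x$ from $N$ in $G_*$, and call a node *long* if its yield has more than $t$ letters. Consider a long node with label $B$ and yield $v$, occurring as $x=lvr$. The string $l\,w(B)\,r\in N$ is shorter than $x$, so it has a proper prefix in $Y$. That prefix ends strictly inside $w(B)$, since all other proper prefixes are congruent to proper prefixes of $x$. Thus $lp\in Y$ for some nonempty prefix $p$ of $w(B)$.

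There are at most $gt$ pairs $(B,p)$, and each accounts for at most two long nodes. Indeed, either $l=\lambda$, or cancellation determines the class of $l$ and hence the prefix $l$ itself. Then $l$ and $B$ determine the class of $lv$, and hence $v$. These determine the node, because valid productions have at least two symbols on the right.

So there are at most $2gt$ long nodes, each with at most $g$ children. Either $|x|\le t$, or $x$ is the concatenation of the yields of those children that are not long. In both cases $|x|\le 2g^2t^2$. □

For the last step we use the following case of Menger's theorem (see Bang-Jensen and Gutin, 2009). Let $s\ne s'$ be vertices of a finite directed graph, with a path but no edge from $s$ to $s'$. If no third vertex lies on every such path, then there are two such paths that share only their endpoints.

**Lemma 7.** *Every prime $N$ has a witness set of at most two strings, each of length at most $2g^2t^3$.*

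*Proof.* If $N$ contains a letter, that letter alone suffices. Otherwise let $W$ consist of $w(N)$ and, for each nonempty proper prefix $u$ of $w(N)$, a string from Lemma 6 that avoids $[u]$. Every class is avoided by some member of $W$, and the total length of $W$ is at most $2g^2t^3$.

Form a directed graph with a source vertex for the empty prefix, and one vertex for each class containing a nonempty prefix of a string of $W$. For each such prefix $pa$, with $a$ a letter, draw an edge labelled $a$ from the vertex of $p$ to $[pa]$. By congruence, the label of any path from the source to a class lies in that class.

There is no edge from the source to $N$. Each member of $W$ traces a walk from the source to $N$, and every third vertex is missed by one of these walks. Menger's theorem therefore gives two paths that share only their endpoints. Their labels are strings of $N$, of length at most $2g^2t^3$, and no nonempty proper prefix of one is congruent to a nonempty proper prefix of the other. Hence no product of two classes contains both. □
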